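# A Short Proof of the Regret Bound for Congestion-Aware Matching and Learning

Claude

*Autonomous unpublished manuscript*

We revisit the service platform model of Sun and Zhao. Poisson streams of jobs are routed on arrival to initially empty unit-rate servers, total demand is below total capacity, and Bernoulli rewards with unknown means are observed only when service ends. Their main theorem bounds the regret of an algorithm that combines upper confidence bounds with a logarithmic barrier of weight $1/V$. We give a short, self-contained proof that does not use queue stability. It consists of a second-moment calculation, a first-order optimality condition, and a count of jobs. For $I$ job types, $J$ servers and total arrival rate $\lambda<J$, we bound the regret over any horizon $T\ge2$, for any $V>0$, by
$$JT/V+4J\sqrt{2IT\log T}+IJ(2\sqrt T+1)+3J\lambda .$$
This implies the original theorem with explicit constants, and no term increases with $V$.

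*Key words:* service platforms; matching; regret analysis; delayed feedback; queueing

## 1. Introduction

Many service platforms must commit a customer to a provider before they know how well the two suit each other. An online clinic, for instance, assigns a patient to a physician at once, but learns the outcome only after the patient has waited and been seen. Congestion can therefore cost the platform in two ways. It postpones feedback, and it leaves jobs unfinished when the horizon ends.

Sun and Zhao, henceforth SZ, model this situation and propose an algorithm for it. In each period the algorithm solves a static routing problem with optimistic reward estimates, while a logarithmic barrier keeps every server below full utilization. Their main result (SZ, Theorem 2) states that if $\lambda<J$, then for $T$ and $V$ large enough,
$$
\mathrm{Reg}(T)\le \frac{JT}{V}+2JK\sqrt{2\log T}\,\Big(2I+2\sqrt{IT}+\gamma IV\log T\Big)+\frac{14}{3}KJ\lambda+J(V+1). \tag{1}
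$$
Here $K$ is a constant that depends on the model primitives, and $\gamma$ is an absolute constant.[^1]

The argument in SZ has three parts. The queues are controlled through dual variables, a coupling with a stationary Geo/G/1 system, and an extreme-value theorem for queues. The routing decisions are compared with an auxiliary barrier problem, whose multipliers are followed as $V\to\infty$. The learning cost is computed as though feedback were immediate and is then corrected using summation by parts.

Our contribution is a proof of (1) that needs none of these tools. It rests on three observations.

1. **Stability is unnecessary.** If a server's load never exceeds one, its largest queue over $T$ periods has mean at most $2\sqrt T$. The statistical term in (1) already has room for this.
2. **No auxiliary problem is needed.** The first-order condition of the problem that the algorithm solves compares its decision directly with the benchmark.
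3. **Late feedback and unfinished jobs can be paid for together.** Suppose a server never holds more than $M$ jobs, and write off the first $M$ jobs of each type sent to it. The $k$th remaining job of that type is routed after at least $k$ jobs of that type have been completed there. This one inequality controls both costs.

The resulting bound holds for all $V>0$ and $T\ge2$, and it gives (1) with $K=1+\sqrt I/2$ and any $\gamma\ge0$. A short supplement, which the main proof does not use, gives (1) with $K=1$ and $\gamma=5$ when $V\ge J/(J-\lambda)$.

Section 2 discusses earlier work. Sections 3 and 4 recall the model and the algorithm. Section 5 states the results and assembles the regret bound, and Section 6 concludes. The supporting proofs are in the E-Companion.

[^1]: We write the bound as it results from inserting SZ's Theorem 1 and Propositions 1 and 2 into their inequality (10). Its leading terms are the four that SZ list after their Theorem 2.

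## 2. Literature Review

Three lines of research bear on this paper.

The first concerns learning match-dependent rewards in queueing systems. The model, the algorithm, and the insight that the running maximum of a queue governs the slowdown in learning come from SZ, who build on Hsu et al. (2022). A later version of their paper (Sun et al. 2023) adds a second algorithm based on Lyapunov optimization. As summarized by van Kempen et al. (2026), that version has moment bounds for the maximal queue length and a regret bound of order $\sqrt{T\log T}$, with a linear loss due to the stability constraints. We therefore claim no priority for this rate. We have not examined the proofs of that version, and our comparisons refer to the two-author manuscript. Van Kempen et al. (2026) themselves prove asymptotic polylogarithmic regret for a different, episodic algorithm that may reassign waiting jobs.

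The second concerns optimism and delayed feedback. Our confidence estimate is that of Auer et al. (2002). Splitting the regret at the optimistic payoff is standard, and Liu et al. (2020) use a similar decomposition for dispatching. Joulani et al. (2013) show that delays cost a stochastic bandit algorithm an additive term proportional to the largest number of outstanding observations. Our count of jobs adapts their idea so that it also covers rewards that are never collected.

The third supplies classical tools. The loss $J/V$ is the usual duality gap of the logarithmic barrier (Boyd and Vandenberghe 2004, §11.2), which SZ also use. Quadratic drift estimates are a staple of queueing control (Neely 2010), and the exponential supermartingale in our supplement goes back to Kingman (1964). What we add is the observation that the quadratic estimate alone suffices for (1), together with a proof organized around it.

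## 3. Model

There are $I$ job types, $J$ servers, and time slots $t=1,\dots,T$, with $T\ge2$. The number of type $i$ jobs arriving in a slot is Poisson with mean $\lambda_i$, independently across types and slots. We assume $\lambda:=\sum_i\lambda_i<J$.

Each job joins the queue of one server on arrival. After the arrivals of a slot, every nonempty server completes its oldest job. Let $\Gamma_{ij}(t)$ be the number of type $i$ jobs routed to server $j$ in slot $t$, and let $A_j(t):=\sum_i\Gamma_{ij}(t)$. The queue length at the start of a slot satisfies
$$
Q_j(1)=0,\qquad Q_j(t+1)=\max\{Q_j(t)+A_j(t)-1,\,0\}. \tag{2}
$$
We write $Q_j^{\max}:=\max_{1\le t\le T+1}Q_j(t)$.

The successive type $i$ jobs completed by server $j$ yield an i.i.d. sequence of Bernoulli rewards with unknown mean $r_{ij}$. These sequences are independent of one another and of the arrivals. The platform knows the arrival rates and a number $r_*>0$ such that every $r_{ij}\ge r_*$. Let $h_{ij}(t)$ count the type $i$ jobs completed by server $j$ in slots $1,\dots,t$, and let $\bar r_{ij}(t)$ be their average reward. Note that $\sum_i h_{ij}(t)\le t$. The expected payoff is
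$$
R(T):=\mathbb E\Big[\sum_{i,j}r_{ij}h_{ij}(T)\Big].
$$

Let $\mathcal P$ be the set of nonnegative $I\times J$ matrices whose rows sum to one. For $p\in\mathcal P$, the spare capacity of server $j$ is $s_j(p):=1-\sum_i\lambda_ip_{ij}$. The benchmark is the linear program
$$
R^*:=\max\Big\{\sum_{i,j}\lambda_ip_{ij}r_{ij}\;:\;p\in\mathcal P,\ s_j(p)\ge0\text{ for all }j\Big\}, \tag{3}
$$
and $p^*$ denotes a maximizer. The regret is $\mathrm{Reg}(T):=R^*T-R(T)$.

## 4. Main Algorithm

Given $V>0$, the algorithm of SZ takes three steps in slot $t$.

**Step 1.** Set $r_{ij}(t)=1$ if $h_{ij}(t-1)=0$. Otherwise set
$$
r_{ij}(t)=\max\bigg\{\min\bigg\{\bar r_{ij}(t-1)+\sqrt{\frac{2\log(t-1)}{h_{ij}(t-1)}},\,1\bigg\},\,r_*\bigg\}. \tag{4}
$$

**Step 2.** Among the matrices $p\in\mathcal P$ with all $s_j(p)>0$, choose a maximizer $p(t)$ of
$$
\sum_{i,j}\lambda_ip_{ij}r_{ij}(t)+\frac1V\sum_j\log s_j(p). \tag{5}
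$$

**Step 3.** Route each arriving type $i$ job independently to server $j$ with probability $p_{ij}(t)$. Then record the rewards of the jobs completed in the slot.

A maximizer in Step 2 exists because uniform routing has $s_j=1-\lambda/J>0$, the set $\mathcal P$ is compact, and (5) tends to $-\infty$ as any $s_j$ tends to zero.

Let $\mathcal F_t$ be the history just before the arrivals of slot $t$. It determines $Q_j(t)$, $r_{ij}(t)$ and $p(t)$. By Poisson thinning and superposition, conditionally on $\mathcal F_t$,
$$
\Gamma_{ij}(t)\sim\mathrm{Poisson}\big(\lambda_ip_{ij}(t)\big),\qquad A_j(t)\sim\mathrm{Poisson}\big(1-s_j(p(t))\big). \tag{6}
$$

## 5. Analysis of the Main Algorithm

All statements in this section concern the algorithm of Section 4 under the assumptions of Section 3. We begin with the only probabilistic fact about the queues that the main proof requires.

**Theorem 1.** *For every $V>0$ and every server $j$, we have $\mathbb E[Q_j^{\max}]\le2\sqrt T$.*

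Next, credit each job with the estimate in force when it is routed. By (6), the expected total credit is
$$
U(T):=\mathbb E\Big[\sum_{t=1}^T\sum_{i,j}\Gamma_{ij}(t)r_{ij}(t)\Big]=\mathbb E\Big[\sum_{t=1}^T\sum_{i,j}\lambda_ip_{ij}(t)r_{ij}(t)\Big].
$$
The regret is the sum of $R^*T-U(T)$ and $U(T)-R(T)$. The first difference reflects the barrier.

**Proposition 1.** *For every $V>0$,*
$$
R^*T-U(T)\le\frac{JT}{V}+\frac32\lambda .
$$

The second difference accounts at once for estimation error, late feedback and unfinished jobs.

**Proposition 2.** *For every $V>0$,*
$$
U(T)-R(T)\le4J\sqrt{2IT\log T}+I\sum_j\big(1+\mathbb E[Q_j^{\max}]\big)+\frac32J\lambda .
$$

These three estimates give the main result.

**Theorem 2.** *Suppose $\lambda<J$. For every $V>0$ and $T\ge2$,*
$$
\mathrm{Reg}(T)\le\frac{JT}{V}+4J\sqrt{2IT\log T}+IJ\big(2\sqrt T+1\big)+3J\lambda . \tag{7}
$$
*In particular, (1) holds with $K=1+\sqrt I/2$ and any $\gamma\ge0$.*

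*Proof.* Add Propositions 1 and 2 and apply Theorem 1 to obtain (7). Since $2\log T>1$, we have $2IJ\sqrt T\le 4J(K-1)\sqrt{2IT\log T}$ and $IJ\le4IJK\sqrt{2\log T}$. Also $3J\lambda\le\frac{14}{3}KJ\lambda$. Hence (7) implies (1). $\square$

For fixed $I$ and $J$, every choice $V\ge\sqrt T$ thus gives regret $O(\sqrt{T\log T})$. By comparison, (1) gives $O(\sqrt T(\log T)^{3/2})$ at $V=\sqrt T$.

Theorem 2 establishes the theorem of SZ in full, since their $K$ may depend on the model primitives. The following supplement shows that even this dependence can be removed.

**Proposition 3.** *If $V\ge J/(J-\lambda)$ and $T\ge2$, then $\mathbb E[Q_j^{\max}]\le5V\log T$ for every $j$. In this case (7) also holds with $5V\log T$ in place of $2\sqrt T$, and (1) holds with $K=1$ and $\gamma=5$.*

**Remark.** Dropping the auxiliary problem also avoids a step of the original argument that fails as written. Let $\tilde p$ maximize (5) with the true means in place of the estimates, and put $a_j:=1/(Vs_j(\tilde p))$. Lemma EC.1 of SZ implies that $a_j<r_{ij}$ for all $i,j$ when $V$ is large. Take $I=J=2$, $(\lambda_1,\lambda_2)=(1.2,0.1)$, $r_{11}=0.9$, and all other means equal to $0.1$. Type 1 must use server 2, so optimality gives $0.9-a_1\le0.1-a_2$. Thus $a_1>0.8>r_{21}$ for every $V$. The discrepancy arises because their condition (EC.20) omits the multipliers of the constraints $p_{ij}\ge0$. Theorem 2 shows that their regret bound is nevertheless correct.

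## 6. Concluding Remarks

We have proved the regret bound of SZ without first proving that the queues are stable. The proof of Theorem 2 uses only two properties of Step 2: no server's load exceeds one, and the estimated payoff rate of $p(t)$ is at least that of $p^*$ minus $J/V$. If Step 2 instead solves the linear program (3) with the estimates $r_{ij}(t)$, both properties hold with no loss. That variant therefore satisfies (7) without the term $JT/V$.

The barrier still matters for waiting times. For fixed $V\ge J/(J-\lambda)$, it improves our bound on the expected peak queue from order $\sqrt T$ to order $\log T$. It would be interesting to find an equally short analysis of the queue-length-based rule that SZ study numerically, whose loads can exceed one in individual slots.

## References

Auer P, Cesa-Bianchi N, Fischer P (2002) Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47:235–256.

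Boyd S, Vandenberghe L (2004) *Convex Optimization* (Cambridge University Press).

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Hsu WK, Xu J, Lin X, Bell MR (2022) Integrated online learning and adaptive control in queueing systems with uncertain payoffs. *Operations Research* 70(2):1166–1181.

Joulani P, György A, Szepesvári C (2013) Online learning under delayed feedback. *Proceedings of the 30th International Conference on Machine Learning*. arXiv:1306.0686.

Kingman JFC (1964) A martingale inequality in the theory of queues. *Proceedings of the Cambridge Philosophical Society* 60:359–361.

Liu X, Li B, Shi P, Ying L (2020) POND: Pessimistic-optimistic online dispatching. arXiv:2010.09995.

Neely MJ (2010) *Stochastic Network Optimization with Application to Communication and Queueing Systems* (Morgan & Claypool).

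Sun X, Chai S, Zhao J (2023) Congestion-aware matching and learning for service platforms. Working paper, later version.

Sun X, Zhao J (n.d.) Congestion-aware matching and learning for service platforms. Working paper, University of Florida and Renmin University of China.

van Kempen S, Sanders J, Sloothaak F, Wolf MG (2026) Learning payoffs while routing in skill-based queues. *Stochastic Systems*, doi:10.1287/stsy.2024.0095. arXiv:2412.10168.

Ville J (1939) *Étude critique de la notion de collectif* (Gauthier-Villars).

## E-Companion

We use two textbook inequalities and no result of SZ.

- *Hoeffding (1963).* The average of $k$ i.i.d. variables in $[0,1]$ differs from its mean by more than $\varepsilon>0$ with probability at most $2e^{-2k\varepsilon^2}$.
- *Ville (1939).* A nonnegative supermartingale $Z(1),\dots,Z(n)$ satisfies $\mathbb P(\max_tZ(t)\ge z)\le\mathbb E[Z(1)]/z$ for all $z>0$.

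**Proof of Theorem 1.** Write $s=s_j(p(t))\in[0,1]$. By (2) and (6),
$$
\mathbb E\big[Q_j(t+1)^2\mid\mathcal F_t\big]\le\mathbb E\big[(Q_j(t)+A_j(t)-1)^2\mid\mathcal F_t\big]=(Q_j(t)-s)^2+1-s\le Q_j(t)^2+1 .
$$
Hence $Q_j(t)^2+T+1-t$, for $1\le t\le T+1$, is a nonnegative supermartingale that starts at $T$. Ville's inequality gives $\mathbb P(Q_j^{\max}\ge a)\le T/a^2$, so
$$
\mathbb E[Q_j^{\max}]\le\int_0^\infty\min\{1,T/a^2\}\,da=2\sqrt T.\qquad\square
$$

**The confidence intervals.** Let $D_{ij}(t)$ be the indicator of the event that $h_{ij}(t-1)\ge1$ and $|\bar r_{ij}(t-1)-r_{ij}|$ exceeds the square root in (4). It is $\mathcal F_t$-measurable, and $D_{ij}(1)=0$. For $t\ge3$, Hoeffding's inequality and a union bound over the $t-1$ possible positive values of $h_{ij}(t-1)$ give $\mathbb E[D_{ij}(t)]\le2(t-1)^{-3}$. Therefore
$$
\sum_{t=1}^T\mathbb E[D_{ij}(t)]\le1+2\sum_{n\ge2}n^{-3}\le\frac32. \tag{EC.1}
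$$
Because $r_{ij}$ and $r_{ij}(t)$ both lie in $[r_*,1]$, Step 1 yields
$$
r_{ij}-D_{ij}(t)\;\le\; r_{ij}(t)\;\le\; r_{ij}+\sqrt{\frac{8\log T}{h_{ij}(t-1)}}+D_{ij}(t), \tag{EC.2}
$$
where the upper bound is read as $+\infty$ if $h_{ij}(t-1)=0$.

**Proof of Proposition 1.** The matrix $p(t)+\varepsilon(p^*-p(t))$ is feasible in Step 2 for $0\le\varepsilon<1$. The derivative of (5) along this segment is therefore nonpositive at $\varepsilon=0$. Since $s_j(p^*)\ge0$, this gives
$$
\sum_{i,j}\lambda_i\big(p^*_{ij}-p_{ij}(t)\big)r_{ij}(t)\le\frac1V\sum_j\Big(1-\frac{s_j(p^*)}{s_j(p(t))}\Big)\le\frac JV .
$$
Together with the lower bound in (EC.2), we obtain
$$
R^*\le\sum_{i,j}\lambda_ip_{ij}(t)r_{ij}(t)+\frac JV+\sum_{i,j}\lambda_ip^*_{ij}D_{ij}(t).
$$
Sum over $t$, take expectations, and use (EC.1) and $\sum_{i,j}\lambda_ip^*_{ij}=\lambda$. $\square$

**Proof of Proposition 2.** Fix a sample path and a pair $(i,j)$, and put $M:=1+Q_j^{\max}$. By (2), server $j$ holds $Q_j(t)+A_j(t)\le M$ jobs after the arrivals of any slot $t\le T$.

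Number the type $i$ jobs routed to server $j$ in order of arrival. Suppose that job $M+k$, with $k\ge1$, is routed in slot $t\le T$. At most $M$ of the first $M+k$ jobs are then present, and the others have already been completed. Hence
$$
k\le h_{ij}(t-1)\le h_{ij}(T).
$$
By the first inequality and (EC.2), this job's credit is at most $r_{ij}+\sqrt{(8\log T)/k}+D_{ij}(t)$. By the second, only the values $k\le h_{ij}(T)$ occur. Each job numbered $M$ or lower has credit at most one. Since $\sum_{k=1}^nk^{-1/2}\le2\sqrt n$, it follows that
$$
\sum_{t=1}^T\Gamma_{ij}(t)r_{ij}(t)\le M+r_{ij}h_{ij}(T)+4\sqrt{2h_{ij}(T)\log T}+\sum_{t=1}^T\Gamma_{ij}(t)D_{ij}(t).
$$

Now sum over $(i,j)$ and take expectations. The left side becomes $U(T)$, and the first two terms on the right become $I\sum_j(1+\mathbb E[Q_j^{\max}])+R(T)$. The third contributes at most $4J\sqrt{2IT\log T}$, because $\sum_i\sqrt{h_{ij}(T)}\le\sqrt{IT}$ by the Cauchy–Schwarz inequality. The last contributes at most $\frac32J\lambda$ by (EC.1), because (6) gives $\mathbb E[\Gamma_{ij}(t)D_{ij}(t)]\le\lambda_i\mathbb E[D_{ij}(t)]$. $\square$

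This completes the proof of Theorem 2. The remaining argument concerns only the supplement.

**Proof of Proposition 3.** Put $\theta:=1/(2V)\le1/2$, fix $t$, and abbreviate $s_j(p(t))$ to $s_j$. We first show that $s_j\ge\theta$ for every $j$. The spare capacities sum to $J-\lambda$, so some server $\ell$ has $1/s_\ell\le J/(J-\lambda)\le V$. The claim is clear if $j=\ell$ or $s_j=1$. Otherwise some type $i$ has $\lambda_ip_{ij}(t)>0$. Moving a little of its flow from $j$ to $\ell$ cannot increase (5), so
$$
\frac1{s_j}\le\frac1{s_\ell}+V\big(r_{ij}(t)-r_{i\ell}(t)\big)\le2V .
$$

By (6) and $s_j\ge\theta$,
$$
\mathbb E\big[e^{\theta(A_j(t)-1)}\mid\mathcal F_t\big]\le\exp\big((1-\theta)(e^\theta-1)-\theta\big)=\exp\big((1-\theta)e^\theta-1\big)\le1 .
$$
Also, (2) and $1\le e^{-\theta}+\theta$ give $e^{\theta Q_j(t+1)}\le e^{\theta(Q_j(t)+A_j(t)-1)}+\theta$. Thus $e^{\theta Q_j(t)}+\theta(T+1-t)$, for $1\le t\le T+1$, is a nonnegative supermartingale that starts at $1+\theta T\le T$. By Ville's inequality,
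$$
\mathbb E[Q_j^{\max}]\le\int_0^\infty\min\{1,Te^{-\theta a}\}\,da=2V(1+\log T)\le5V\log T .
$$
Inserting this into the sum of Propositions 1 and 2 gives (7) with $5V\log T$ in place of $2\sqrt T$. Since $2\log T>1$, each term of that bound is at most the corresponding term of (1) with $K=1$ and $\gamma=5$. $\square$
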